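# The Complexity of Kernel Exponential Family Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of the partition function in a kernel exponential family on $\mathbb R^d$ whose natural parameter has RKHS norm at most $B$. Known dimension-free guarantees take time $e^{O(B)}$. We show that sampling, normalization and penalized maximum likelihood can all be done in time $\mathrm{poly}(d)\exp(\tilde O(\sqrt B))$. This holds for every Gaussian base measure and every radial kernel that is positive definite in all dimensions, at any bandwidth. For an isotropic base measure the exponent improves to $\min\{d,\sqrt B,1+B^2/d^2\}$, so maximum likelihood takes quasi-polynomial time when $B=\tilde O(d)$. Under the subexponential tensor PCA conjecture, this exponent is optimal in each of its three regimes and for each of the three tasks. The algorithm is an importance sampler. It guesses a few noisy measurements of a sample and draws the sample from a debiased Laplace approximation of its posterior.

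## 1 Introduction

A kernel exponential family consists of densities $p_f\propto e^fp_0$, with $f$ ranging over a reproducing kernel Hilbert space (RKHS) (Canu and Smola, 2006). Its log-likelihood is concave. In any dimension, $O(B^2/\epsilon^2)$ samples suffice to compete in KL divergence with all $f$ of norm at most $B$. The obstacle to maximum likelihood estimation (MLE) is the partition function.

Score matching avoids this obstacle by changing the loss (Sriperumbudur et al., 2017), and it can lose statistical efficiency on multimodal targets (Koehler et al., 2023). Dai et al. (2019) keep the likelihood and solve its Fenchel dual with a neural sampler. Their algorithm is only guaranteed to reach a stationary point, and their statistical rate contains the approximation error of the sampler. Domingo-Enrich et al. (2021) treat a related dual with particles. Mean-field Langevin dynamics converges globally on such problems (Chizat, 2022; Nitanda et al., 2022), but the rate involves a log-Sobolev constant that is exponentially small in the size of $f$.

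To our knowledge, the best dimension-free guarantee remains the $e^{O(B)}$ of plain rejection sampling. Since $KL(p_f\|p_0)\le 2B$, this is exponential in $d$ as soon as the model departs from $p_0$ by a constant number of nats per coordinate.

General sampling results do not improve on this. The bounds of Holzmüller and Bach (2025) for smooth potentials are exponential in $d$. Mean-field methods approximate the log-partition function up to a growing additive error (Eldan, 2018; Jain et al., 2019). The closest work is that of Koehler et al. (2022), who sample Ising models with few outlying eigenvalues by an argument specific to quadratic energies. On the negative side, Pabbaraju et al. (2023) show that evaluating the likelihood of a polynomial exponential family is NP-hard, and Risteski and Vuong (2026) show hardness of learning to sample from Ising models. Neither result identifies the cost in terms of the RKHS norm.

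In this paper we identify that cost. For an isotropic Gaussian base measure, and up to logarithmic factors, the logarithm of the running time is as follows.

| dimension | $d\le B^{1/2}$ | $B^{1/2}\le d\le B^{3/4}$ | $B^{3/4}\le d\le B$ | $d\ge B$ |
|---|---|---|---|---|
| exponent | $d$ | $\sqrt B$ | $B^2/d^2$ | $1$ |

Section 3 constructs a mixture that dominates $p_f$, and Section 4 turns it into algorithms. Section 5 bounds their running time unconditionally and proves matching lower bounds under the tensor PCA conjecture. The lower bound for MLE applies to any algorithm that is given the dataset, whether or not it computes a partition function.

## 2 Preliminaries

### 2.1 Kernel exponential family

We consider kernels
$$k(x,x')=\int_0^\infty e^{-\gamma|x-x'|^2/2}\,\nu(d\gamma),$$
where $\nu$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem, these are all the continuous radial kernels that are positive definite in every dimension, up to scaling and an additive constant. They include the Gaussian, Laplace, Matérn and inverse multiquadric kernels. Write $\|\cdot\|$ for the RKHS norm, so that $\sup|f|\le\|f\|$.

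The base measure is a nondegenerate Gaussian $p_0=\mathcal N(m,\Sigma)$, and
$$p_f=e^{f-A(f)}p_0,\qquad A(f)=\log\mathbb E_{p_0}e^f .$$
For a dataset $\mathcal D$ and $\eta\ge0$, the penalized log-likelihood is
$$L(f)=\widehat{\mathbb E}_{\mathcal D}[f]-A(f)-\tfrac\eta2\|f\|^2 .$$
An *expansion* is a function $f=\sum_{i=1}^N\alpha_ik(z_i,\cdot)$, and we put $M=\sum_i|\alpha_i|$. Given $B\ge1$ and $\epsilon\in(0,1)$, we study three tasks.

- **Sample.** Given an expansion with $\|f\|\le B$, draw from $p_f$ within total variation distance $\epsilon$.
- **Normalize.** Given the same input, estimate $A(f)$ within $\epsilon$, with probability at least $1-\epsilon$.
- **Fit.** Given $\mathcal D$ and $\eta$, return an expansion $\hat f$ with $\|\hat f\|\le B$ and $\mathbb E\,L(\hat f)\ge\max_{\|f\|\le B}L(f)-\epsilon$.

We count real operations, allowing elementary functions, random variates, symmetric eigendecompositions, and evaluations of $k$ and of the quantiles of $\nu$. The letters $C,c$ denote positive constants, which are absolute in the upper bounds. For vectors and tensors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random vector.

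### 2.2 Log-concavity and Gaussian polynomials

We use three standard results.

**Log-Sobolev inequality** (Bakry and Émery, 1985). If $q\propto e^{-U}$ on $\mathbb R^d$ or on a ball, and $\nabla^2U\succeq\lambda I$, then $\mathrm{Ent}_q(\varphi^2)\le\frac2\lambda\mathbb E_q|\nabla\varphi|^2$ for Lipschitz $\varphi$.

**Hypercontractivity** (Nelson, 1973). A vector-valued polynomial $R$ of degree $j$ in Gaussian variables satisfies $\|R\|_p\le(p-1)^{j/2}\|R\|_2$ for $p\ge2$.

**Log-concave sampling** (Lovász and Vempala, 2006). Let $U$ be convex and $\Lambda$-Lipschitz on a ball of radius at most 2. With $\mathrm{poly}(d,\Lambda,1/\epsilon)$ operations and evaluations of $U$, one can sample $e^{-U}$ within total variation $\epsilon$, and compute its integral within a factor $1\pm\epsilon$ with probability $1-\epsilon$.

## 3 A Mixture Formulation of the Partition Function

Fix an expansion $f$ with $\|f\|\le B$ and distinct centers. We assume that $m$ is one of the centers, adding it with coefficient zero if necessary. We also assume that $\nu$ has finite support; Section 5.1 removes this assumption. Set
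$$\ell=\big\lceil2\log\big(20NB(1+M)/\epsilon\big)\big\rceil,\qquad \Gamma=120\ell,\qquad t=72\,\ell\,\Gamma^2\sqrt B,\qquad \lambda=\ell^4\sqrt B .$$

Given an index $I$ and a scale $\rho>0$, we use the coordinates $u=(x-z_I)/\rho$. Let $v_i=(z_i-z_I)/\rho$, and let $\nu_\rho$ be the image of $\nu$ under $\gamma\mapsto\gamma\rho^2$. Then
$$f(x)=\int g_\gamma(u)\,\nu_\rho(d\gamma),\qquad g_\gamma(u)=\sum_i\alpha_ie^{-\gamma|u-v_i|^2/2}.$$
The function
$$F_\gamma(u)=e^{\gamma(|u|^2-1)/2}g_\gamma(u)=\sum_i\alpha_i\,e^{-\gamma(1+|v_i|^2)/2+\gamma\langle v_i,u\rangle}$$
agrees with $g_\gamma$ on the unit sphere. Unlike $g_\gamma$, it has derivatives whose Euclidean norms do not grow with $d$. Define
$$F=\int_{\gamma\le\Gamma}F_\gamma\,d\nu_\rho,\qquad H=\int_{\gamma\le\Gamma}\gamma F_\gamma\,d\nu_\rho .$$

We attach four noisy measurements to a sample $x\sim p_f$. Let $\xi,\xi'$ have density $\beta(\xi)\propto(1-\xi^2)_+^{4\ell}$, and let $G\sim\mathcal N(0,I_d)$, all independent.

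1. A nearby center: $I=i$ with probability $\omega_i(x)\propto|x-z_i|^{-4\ell^2}$.
2. The distance to it: $\rho=|x-z_I|e^{-\xi/t}$, so that $|u|=e^{\xi/t}$.
3. The radial force: $\theta=H(u)+t\xi'$.
4. The position: $Y=u+G/\sqrt t$.

Call $a=(I,\log\rho,\theta,Y)$ the *hint*. Let $\mathcal K(a|x)$ be its density given $x$, let $\mathsf P$ be the law of $(a,x)$, and let $\pi_a$ be the density of $u$ given $a$.

We guess the hint from the following distribution $Q$. The index $I$ is uniform. Given $I$, the variable $\log\rho$ is uniform within distance $2B+3\ell+1$ of $\log\rho_I$, where $\rho_i^2=|z_i-m|^2+\operatorname{tr}\Sigma$. The variable $\theta$ is uniform on $\{|\theta|\le e^2\Gamma B+t\}$. Finally, $Y\sim\mathcal N(0,I_d/t)$ is pure noise.

### 3.1 Debiased Laplace Approximation

In high dimension $Y$ is far from $u$, so an ordinary Taylor expansion at $Y$ is useless. We correct it with the classical Hermite debiasing of Gaussian noise. Write $F(u)=\sum_jc_je^{\langle w_j,u\rangle}$ and put
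$$S_Y(u)=\sum_jc_jw_j\,e^{\langle w_j,Y\rangle-|w_j|^2/2t}\Big(1+\langle w_j,u-Y\rangle+\frac{|w_j|^2}t\Big).\tag{1}$$
This is an affine function of $u$ with symmetric linear part. So is
$$s_a(u)=\rho\nabla\log p_0(z_I+\rho u)+t(Y-u)+S_Y(u)-\theta u .$$
Write $s_a(u)=b-Ju$, and let $\Pi$ project onto the nonnegative eigenspaces of $J$. Let $q_a$ be the Gaussian defined by
$$\nabla\log q_a(u)=\Pi s_a(u)-\lambda u .\tag{2}$$
Let $\mathsf Q$ be the law of $(a,z_I+\rho u)$ when $a\sim Q$ and $u\sim q_a$.

**Theorem 1 (Domination).** *With $\mathsf P$-probability at least $1-10e^{-\ell}$, we have $d\mathsf P/d\mathsf Q\le e^{\chi}$, where*

*(i) $\chi=C\ell^4\sqrt B$ for the construction above.*

*Changing the fourth measurement, its guess and $q_a$ as in Appendix A.3 gives*

*(ii) $\chi=C\ell d$;*

*(iii) $\chi=C\ell^{12}(1+B^2/d^2)$, if $\Sigma$ is a multiple of the identity.*

The proof is in Appendices A.1–A.3.

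**Remark (origin of the square root).** Ignore logarithms. Guessing $Y$ costs $t$ nats. The estimate (1) has no error of first order in $G$, so $s_a$ is within $t+B/t$ of the true posterior score. The log-Sobolev inequality converts this error into $(t+B/t)^2/t$ nats. The total is smallest at $t=\sqrt B$.

**Remark (connections to localization).** Conditioning on a Gaussian measurement is the mechanism of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and of the proximal sampler (Lee et al., 2021). Here the posterior need not be log-concave, and it is never sampled. Part (iii) adapts the subspace conditioning of Koehler et al. (2022) to potentials of unbounded degree.

## 4 Algorithm

Since $e^{A(f)}d\mathsf P/d\mathsf Q$ is explicit, Theorem 1 yields an importance sampler.

> **Algorithm 1** (Sample and Normalize)
> 1. Draw $\lceil e^{\chi+2\ell}\rceil$ independent pairs $(a,x)$ from $\mathsf Q$.
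> 2. Give each pair the weight $W=\dfrac{e^{f(x)}p_0(x)\,\mathcal K(a|x)\,\rho^d}{Q(a)\,q_a(u)}$.
> 3. Return the logarithm of the average weight, and one point $x$ chosen with probability proportional to its weight.

For fitting we use the functional gradient step of Dai et al. (2019), with Algorithm 1 in place of their learned sampler.

> **Algorithm 2** (Fit)
> 1. Set $B'=\min\{B,2/\eta\}$, $T=\lceil(8B/\epsilon)^2\rceil$, $\tau=B'/(4\sqrt T)$ and $f_1=0$.
> 2. For $j=1,\dots,T$, draw $x_j$ from $\mathcal D$, and draw $\tilde x_j$ from $p_{f_j}$ by Algorithm 1 with accuracy $\epsilon/(8B)$. Let $f_{j+1}$ be the projection of $(1-\tau\eta)f_j+\tau\,(k(x_j,\cdot)-k(\tilde x_j,\cdot))$ onto the ball of radius $B'$.
> 3. Return $\hat f=T^{-1}\sum_{j\le T}f_j$.

## 5 Theoretical Analysis

### 5.1 Running Time

Let $\kappa=\min\{d,\sqrt B\}$ in general, and $\kappa=\min\{d,\sqrt B,1+B^2/d^2\}$ if $\Sigma$ is a multiple of the identity.

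**Theorem 2.** *Sample and Normalize can be solved in time $\mathrm{poly}(d)\exp(C\kappa\ell^{12})$. Fit can be solved in time $\mathrm{poly}(d)\exp(C\kappa\log^{12}(2B/\epsilon))$, after reading $\mathcal D$. The bounds are uniform in the kernel and in $p_0$.*

*Proof.* To reduce to finite support, replace $\nu$ by the uniform measure on $\lceil(1+M)^2/\epsilon\rceil$ equally spaced quantiles. Since $e^{-\gamma r^2/2}$ is monotone in $\gamma$, the kernel changes by at most $\epsilon/(1+M)^2$ everywhere. Hence $f$ changes by at most $\epsilon$ and $\|f\|^2$ by at most 1. It suffices to solve the new instance with $\epsilon$ divided by a constant.

Let $\delta=10e^{-\ell}\le\epsilon^2/40$ and $R=We^{-A(f)}$. As in Chatterjee and Diaconis (2018), truncate: put $R'=R\,\mathbf 1\{R\le e^\chi\}$. Under $\mathsf Q$ we have $\mathbb ER\le1$, $\mathbb ER'\ge1-\delta$ and $\operatorname{Var}R'\le e^\chi$. The sample average therefore satisfies $\mathbb E|\bar R-1|\le3\delta$, and Markov's inequality solves Normalize.

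For any set $E$, the probability that the output lies in $E$ is within $\mathbb E|\bar R-1|$ of $\mathbb E_{\mathsf Q}[R\,\mathbf 1_E(x)]$. The latter is within $\delta$ of $p_f(E)$. This solves Sample.

Each pair costs $\mathrm{poly}(d)e^{C\ell}$ operations in cases (i) and (ii). In case (iii), $q_a$ is log-concave on a ball with a polynomial Lipschitz constant. We sample and normalize it with accuracy $e^{-\chi-4\ell}$, which changes the guarantees by $O(\delta)$.

For Fit, let $f^*$ maximize $L$ over the ball of radius $B$. When $\eta>0$, the unconstrained maximizer has norm at most $2/\eta$, so in all cases $\|f^*\|\le B'$. The stochastic gradients $\zeta_j=k(x_j,\cdot)-k(\tilde x_j,\cdot)-\eta f_j$ have norm at most 4 and bias at most $\epsilon/(4B)$. Expanding $\|f_{j+1}-f^*\|^2$ and summing gives
$$\sum_j\langle\zeta_j,f^*-f_j\rangle\le\frac{B'^2}{2\tau}+8\tau T=4B'\sqrt T .$$
By concavity, $\mathbb E[L(f^*)-L(\hat f)]\le4B/\sqrt T+2B\cdot\epsilon/(4B)\le\epsilon$. Every iterate has $N\le2T$ and $M\le2\tau T$, so $\ell\le C\log(2B/\epsilon)$. ∎

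**Remark (statistical guarantees).** If $\eta>0$, strong concavity gives $\mathbb E\|\hat f-f^*\|^2\le2\epsilon/\eta$. Thus $\hat f$ tracks the exact penalized MLE, with no error term from a parametrized sampler. If $\eta=0$ and the $x_j$ are fresh draws from any distribution $p^*$, the same proof gives
$$\mathbb E\,KL(p^*\|p_{\hat f})\le\inf_{\|f\|\le B}KL(p^*\|p_f)+\epsilon .$$

**Remark (conditional models).** For a product kernel $k_X(x,x')k(y,y')$ with $k_X(x,x)\le1$, each slice $f(x,\cdot)$ is an expansion of norm at most $\|f\|$. Algorithm 2 therefore also fits the kernel conditional exponential family, with $d$ the dimension of the response.

### 5.2 Lower Bounds

In tensor PCA (Montanari and Richard, 2014) one observes $\mathcal T\in(\mathbb R^n)^{\otimes3}$. In the null case $\mathcal T=\mathcal G$ has independent standard Gaussian entries. In the planted case $\mathcal T=n^{1/2+\zeta}v^{\otimes3}+\mathcal G$, with $v$ uniform in $\{\pm n^{-1/2}\}^n$.

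**Hypothesis (tensor PCA).** *For every $\delta<1$ and all sufficiently small $\zeta>0$, no randomized algorithm running in time $\exp(O(n^\delta))$ distinguishes the two cases with probability tending to 1.*

The best known algorithms take time $\exp(\tilde O(n^{1-4\zeta}))$ (Wein et al., 2019). The matching lower bound is known for low-degree polynomials (Kunisky et al., 2019, Theorem 3.3).

**Theorem 3.** *Take $k(x,x')=e^{-|x-x'|^2/2}$ and $p_0=\mathcal N(0,I_d/d)$. Consider instances whose size and parameters $M$, $B$, $1/\eta$, $1/\epsilon$ are polynomial in $d$.*

*(i) Assume the tensor PCA hypothesis. Fix $b>1$, and let $B=d^b$ and $\kappa=\min\{d,\sqrt B,B^2/d^2\}$. For every $c<1$, none of Sample, Normalize and Fit can be solved in time $\exp(O(\kappa^c))$.*

*(ii) Assume the randomized Exponential Time Hypothesis (ETH). For every $c<2/5$, none of the three tasks can be solved in time $\mathrm{poly}(d)\exp(O(B^c))$.*

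*For Sample and Normalize, this holds with $\epsilon=1/10$. For Fit, it holds even when the unconstrained maximizer of $L$ has norm at most $B$.*

The proof is in Appendices A.4 and A.5. The hard dataset is drawn from a slight perturbation of $p_0$, chosen so that the penalized MLE equals a prescribed function $g$, up to a small error, unless $g$ has a hidden mode.

## 6 Conclusion

Sampling, normalizing and fitting a kernel exponential family with an isotropic Gaussian base measure take time $\exp(\tilde O(\min\{d,\sqrt B,1+B^2/d^2\}))$. Under the tensor PCA hypothesis this exponent cannot be improved polynomially.

The matching lower bound rests on an average-case assumption. From ETH we obtain only the exponent $2/5$ in place of $1/2$. The hardness of Fit concerns the MLE at inverse polynomial accuracy, and it does not exclude other estimators in the well-specified case. The algorithm uses the kernel expansion of $f$ and the Gaussian form of $p_0$, and its constants are far from practical.

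## Appendix A: Proof Details

### A.1 From scores to likelihood ratios

**Lemma 4.** *Let $\pi$ be a probability density with $\sqrt\pi\in C^1(\mathbb R^d)$, supported in a centered ball $\mathbb B$ of radius at most 2. Let $j\ge1$ be an integer and $\lambda>0$. Norms are taken under $\pi$.*

*(a) If $q$ is a smooth $\lambda$-strongly log-concave density on $\mathbb B$ or $\mathbb R^d$, then*
$$\|(\log\pi/q)_+\|_j\le8j+1+\lambda^{-1}\|\nabla\log(\pi/q)\|_{2j}^2 .$$

*(b) If $s(u)=b-Ju$ with $J$ symmetric, and $q$ is obtained from $s$ by (2), then*
$$\|(\log\pi/q)_+\|_j\le8j+1+11\lambda+11\lambda^{-1}\|\nabla\log\pi-s\|_{2j}^2 .$$

*Proof.* Let $Z=\log(\pi/q)$, $U=8j+Z_+$ and $w=U^{(j-1)/2}$. The derivative of $w$ with respect to $Z$ satisfies $0\le w'\le w/16$. The set $\{Z\ge0\}$ is a compact subset of $\{\pi>0\}$, so $\varphi=w\sqrt{\pi/q}$ is Lipschitz and $\|w\nabla Z\|_2<\infty$.

We have $\mathrm{Ent}_q(\varphi^2)=\mathbb E_\pi[w^2Z]+\mathrm{Ent}_\pi(w^2)$ and $\nabla\varphi=e^{Z/2}(w/2+w')\nabla Z$. The log-Sobolev inequality gives $\mathbb E_\pi[w^2Z]\le\lambda^{-1}\|w\nabla Z\|_2^2$. Since $\mathbb E_\pi Z_-\le1$, it follows that
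$$\mathbb E_\pi U^j\le(8j+1)\,\mathbb E_\pi U^{j-1}+\lambda^{-1}\|w\nabla Z\|_2^2.\tag{3}$$
Hölder's inequality now proves (a).

For (b), let $r=\nabla\log\pi-s$ and $s_-=(I-\Pi)s$, so that $\nabla Z=r+s_-+\lambda u$. The field $s_-$ has divergence $-\operatorname{tr}((I-\Pi)J)\ge0$. Integration by parts gives
$$0\ge\int\langle\nabla(\pi w^2),s_-\rangle=\|ws_-\|_2^2+\mathbb E_\pi\big[w\langle wr+2w'\nabla Z,\,s_-\rangle\big].$$
Hence $\|ws_-\|_2\le\|wr\|_2+\frac18\|w\nabla Z\|_2$, and so
$$\|w\nabla Z\|_2\le2\|wr\|_2+\tfrac18\|w\nabla Z\|_2+2\lambda\|w\|_2 .$$
This implies $\|w\nabla Z\|_2^2\le11(\|wr\|_2^2+\lambda^2\|w\|_2^2)$. Insert this in (3) and apply Hölder's inequality. ∎

### A.2 The posterior score

Let $\mathbb B=\{|u|\le e^{1/t}\}$, on which $|u|^2\le1+4/t$. Put $b_\gamma^2=\sum_{i,j}\alpha_i\alpha_je^{-\gamma|v_i-v_j|^2/2}$. Then $\int b_\gamma^2\,d\nu_\rho=\|f\|^2\le B^2$.

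For an exponential sum $E=\sum_ic_ie^{\langle w_i,\cdot\rangle}$, define its Fock norm by
$$[E]_\gamma^2=\sum_{i,i'}c_ic_{i'}e^{\langle w_i,w_{i'}\rangle/\gamma}=\sum_{j\ge0}\frac{|\nabla^jE(0)|^2}{j!\,\gamma^j}.$$

**Lemma 5.** *We have*
$$|\nabla^jE(u)|\le[E]_\gamma\,e^{\gamma|u|^2/2}\sqrt{j!}\,(\gamma|u|+\sqrt\gamma)^j.\tag{4}$$
*In particular, for $u\in\mathbb B$ and $\gamma\le\Gamma$,*
$$|\nabla^jF_\gamma(u)|\le e^2\,b_\gamma\sqrt{j!}\,(3\Gamma)^j.\tag{5}$$

*Proof.* The function $E_u(h)=e^{-\gamma\langle u,h\rangle-\gamma|u|^2/2}E(u+h)$ has the same Fock norm as $E$, by the first formula for the norm. The second formula gives $|\nabla^iE_u(0)|\le[E]_\gamma\sqrt{i!}\,\gamma^{i/2}$. Leibniz's rule yields (4). Since $[F_\gamma]_\gamma=e^{-\gamma/2}b_\gamma$, we obtain (5). ∎

Given the first three measurements, the density of $u$ is proportional to
$$e^{f(x)}p_0(x)\,\omega_I(x)\,\beta(t\log|u|)\,\beta\big((\theta-H(u))/t\big),\qquad x=z_I+\rho u.\tag{6}$$
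It is supported in $\mathbb B$. Its square root is $C^1$, because $\omega_I$ and $\beta$ vanish to high order at their zeros. Conditioning on $Y$ multiplies it by a Gaussian factor.

**Lemma 6.** *The logarithmic gradient of (6) equals*
$$\rho\nabla\log p_0(x)+\nabla F(u)-\theta u+r_0,$$
*where $\|r_0\|_{2\ell}\le C\lambda$ under $\mathsf P$. Moreover, $\|S_Y(u)-\nabla F(u)\|_{2\ell}\le C\lambda$.*

*Proof.* We have $\nabla g_\gamma=e^{-\gamma(|u|^2-1)/2}(\nabla F_\gamma-\gamma uF_\gamma)$. Therefore $r_0=r_1+\dots+r_5$, where
$$r_1=\int_{\gamma\le\Gamma}\big(e^{-\gamma(|u|^2-1)/2}-1\big)(\nabla F_\gamma-\gamma uF_\gamma)\,d\nu_\rho,\qquad r_2=(\theta-H(u))u,$$
$$r_3=\frac{\beta'}\beta(\xi)\frac{tu}{|u|^2}-\frac{\beta'}\beta(\xi')\frac{\nabla H(u)}t,\qquad r_4=\rho\nabla\log\omega_I(x),\qquad r_5=\int_{\gamma>\Gamma}\nabla g_\gamma\,d\nu_\rho .$$

By (5), $|r_1|\le CB\Gamma^2/t$. Clearly $|r_2|\le2t$. Next,
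$$\Big\|\frac{\beta'}\beta(\xi)\Big\|_{2\ell}\le8\ell\Big(\frac{\int_{-1}^1(1-\xi^2)^{2\ell}d\xi}{\int_{-1}^1(1-\xi^2)^{4\ell}d\xi}\Big)^{1/2\ell}\le C\ell,$$
so $\|r_3\|_{2\ell}\le C\ell(t+B\Gamma^2/t)$. All three bounds are at most $C\lambda$.

Let $d_x=\min_i|x-z_i|$ and $R=|x-z_I|/d_x$, so that $\rho\le2Rd_x$. Since $\omega_i(x)\le(|x-z_i|/d_x)^{-4\ell^2}$,
$$\mathbb E\big[R^{2\ell}\mathbf 1\{R\ge e\}\big]\le Ne^{2\ell-4\ell^2}\le e^{-2\ell^2}.\tag{7}$$
We have $|\nabla\log\omega_I|\le8\ell^2/d_x$, so $|r_4|\le16\ell^2R$ and $\|r_4\|_{2\ell}\le C\ell^2$.

For $r_5$, note that $|u-v_i|\ge1/(2R)$ for all $i$, and that $\gamma ye^{-\gamma y^2/2}\le(2/y)e^{-\gamma y^2/4}$ for $y>0$. Hence
$$|r_5|\le4MRe^{-\Gamma/(16R^2)}.$$
When $R<e$ this is at most $4eMe^{-\ell}\le C$, because $\Gamma\ge16e^2\ell$. By (7), the event $R\ge e$ contributes at most $4Me^{-\ell}\le C$ to the norm.

For the last claim, fix $u$ and let $\mathrm{He}_j$ denote the Hermite tensors. Then
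$$e^{\tau\langle w,G\rangle/\sqrt t-\tau^2|w|^2/2t}=\sum_{j\ge0}\frac{\tau^jt^{-j/2}}{j!}\langle w^{\otimes j},\mathrm{He}_j(G)\rangle .$$
Apply $1-\partial_\tau$ at $\tau=1$ and compare with (1). This gives
$$S_Y(u)-\nabla F(u)=\sum_{j\ge2}\frac{(1-j)\,t^{-j/2}}{j!}\langle\nabla^{j+1}F(u),\mathrm{He}_j(G)\rangle .$$
The $j$th term has $L^2$ norm $(j-1)t^{-j/2}|\nabla^{j+1}F(u)|/\sqrt{j!}$. By hypercontractivity and (5), the sum has $L^{2\ell}$ norm at most
$$CB\Gamma\sum_{j\ge2}j^{3/2}\Big(\frac{18\ell\Gamma^2}t\Big)^{j/2}\le\frac{CB\ell\Gamma^3}t\le C\lambda .\qquad∎$$

### A.3 Proof of Theorem 1

Call an event *typical* if it fails with $\mathsf P$-probability at most $e^{-\ell}$. Each case below uses fewer than ten such events. With $P(a)$ the marginal density of the hint,
$$\frac{d\mathsf P}{d\mathsf Q}=\frac{P(a)}{\mathcal K(a|x)}\cdot\frac{\mathcal K(a|x)}{Q(a)}\cdot\frac{\pi_a(u)}{q_a(u)}.\tag{8}$$
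The first factor has mean at most 1, so it is typically at most $e^\ell$.

We next check that $Q$ covers the first three measurements. Let $X$ be a Gaussian vector with $\mathbb E|X|^2=1$, written in coordinates $X_j$ that are independent. Using $e^{-y}\le(1+2y)^{-1/2}$,
$$\mathbb Ee^{-s|X|^2}\le\prod_j(1+2s\,\mathbb EX_j^2)^{-1/2}\le(1+2s)^{-1/2}.$$
Thus $\Pr(|X|\le\tau)\le2\tau$, while $\Pr(|X|\ge1/\tau)\le\tau^2$. Since $p_f\le e^{2B}p_0$, a union bound shows that typically $|\log(|x-z_i|/\rho_i)|\le2B+3\ell$ for every $i$. Also $|H(u)|\le e^2\Gamma B$ by (5). On this event, the first three measurements contribute at most $e^{C\ell}$ to the second factor of (8).

**Case (i).** The measurement $Y$ contributes $\exp(t|u|^2/2+\sqrt t\langle G,u\rangle)$ to the second factor. This is typically at most $e^{Ct}$.

By Lemma 6, $\|\nabla\log\pi_a-s_a\|_{2\ell}\le C\lambda$ under $\mathsf P$. Apply Lemma 4(b) with $j=\ell$ for each $a$, and take the $L^\ell$ norm over $a$. We get $\|(\log\pi_a/q_a)_+\|_\ell\le C\lambda$. By Markov's inequality, the third factor is typically at most $e^{C\lambda}$.

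**The modified hint.** For the other two cases, choose a subspace $V$ depending on $(I,\rho)$, with projection $\Pi_V$. Let $t'=C'B^2\ell^8$ for a large constant $C'$. Replace the fourth measurement by $Y=\Pi_V(u+G/\sqrt{t'})$, and guess it from the standard Gaussian on $V$. Its contribution to the second factor is at most $t'^{\dim V/2}e^{|Y|^2/2}$, which is typically at most $e^{C\ell(1+\dim V)}$.

**Case (ii).** Take $V=\mathbb R^d$ and $q_a\propto p_0(z_I+\rho u)e^{-t'|Y-u|^2/2}$. Then $\nabla\log(\pi_a/q_a)=\nabla F-\theta u+r_0$ has $L^{2\ell}$ norm at most $CB\ell^4$. Lemma 4(a), with strong log-concavity constant $t'$, bounds the third factor typically by $e^{C\ell}$.

**Case (iii).** Let $\Sigma=s^2I$. We may assume $d\ge C_1B^{3/4}\ell^4$ for a large constant $C_1$, since otherwise case (i) gives the claim. Define a positive semidefinite matrix $\Omega$ by
$$v^\top\Omega v=\int_{\gamma\le\Gamma}e^\gamma\,[\partial_vF_\gamma]_{\gamma+1}^2\,d\nu_\rho .$$
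The series for the Fock norm gives
$$\sum_{i=1}^d[\partial_iE]_{\gamma+1}^2\le(\gamma+1)\max_j\,j\Big(\frac\gamma{\gamma+1}\Big)^j\,[E]_\gamma^2\le(\gamma+1)^2[E]_\gamma^2 .$$
Hence $\operatorname{tr}\Omega\le(\Gamma+1)^2B^2$. By (4) and Cauchy–Schwarz, on $\mathbb B$ we have $|\partial_vF|+|\nabla\partial_vF|\le C\Gamma\sqrt{v^\top\Omega v}$.

Let $V$ be spanned by $z_I-m$ and the eigenvectors of $\Omega$ with eigenvalue above $(d/(100C\Gamma))^2$. Then $\dim V\le1+C\ell^4B^2/d^2\le d/2$, and
$$|\partial_vF|+|\nabla\partial_vF|\le d/100\quad\text{on }\mathbb B,\text{ for all unit }v\perp V.\tag{9}$$

Put $\theta'=\theta+\rho^2/s^2$. Call $a$ *regular* if $\theta'\ge d/16$ and each of $\rho/s$, $|z_I-m|/s$ and $|Y|$ is at most $C\sqrt{d+B+\ell}$. For regular $a$, define on $\mathbb B$
$$q_a(u)\propto p_0(z_I+\rho u)\exp\big(F(u)-\tfrac\theta2|u|^2-\tfrac{t'}2|Y-\Pi_Vu|^2\big).$$
Otherwise let $q_a$ be uniform on $\mathbb B$. By (5) and (9),
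$$\nabla^2F\preceq C\Gamma^2B\,\Pi_V+\tfrac d{50}I .$$
So for regular $a$, the density $q_a$ is $(d/25)$-strongly log-concave, and its logarithm is $\mathrm{poly}(d,B,\ell)$-Lipschitz. Moreover $\nabla\log(\pi_a/q_a)=r_0$.

It remains to show that $a$ is typically regular. Typically $R<e$ by (7), and $|x-m|\le Cs\sqrt{d+B+\ell}$ because $p_f\le e^{2B}p_0$. Since $m$ is a center, $d_x\le|x-m|$. This gives the bounds on $\rho$ and $z_I$. The bound on $Y$ is a Gaussian tail estimate.

By Lemma 6 and Markov's inequality, typically $\|r_0\|_{L^{2\ell}(\pi_a)}\le C\lambda\le d/10$. The score of $\pi_a$ is $\nabla F-\theta'u+r_0$ plus a vector in $V$. Integrating it by parts against $u_\perp=u-\Pi_Vu$ gives
$$\theta'\,\mathbb E_{\pi_a}|u_\perp|^2=d-\dim V+\mathbb E_{\pi_a}\langle u_\perp,\nabla F+r_0\rangle\ge\frac d2-\frac d{50}-\frac d5\ge\frac d4 .$$
As $|u_\perp|\le2$, we get $\theta'\ge d/16$.

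Lemma 4(a) now bounds the logarithm of the third factor, typically, by $C(\ell+\lambda^2/d)\le C\ell^8(1+B^2/d^2)$. ∎

### A.4 Each task detects a hidden mode

From here on, $k$ and $p_0$ are as in Theorem 3, $d$ is large, and constants may depend on the fixed exponents.

Write $x=(y,y',x_d)\in\mathbb R^n\times\mathbb R^{n'}\times\mathbb R$, with $n'\ge d/2$. Fix an even constant $D\ge32$, and put
$$\sigma^2=1+\frac1d,\qquad \eta=d^{-9-D/2},\qquad h(x)=x_d^D\Big(1-\frac{|y'|^2}{\sigma^2n'}\Big)e^{-|x|^2/2\sigma^2}.$$
For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients.

**Lemma 7.** *Let $g=P(y)h(x)$, where $\deg P\le4$ and $|P|\le d^3$. Then $\|g\|\le C|P|$. Suppose $\|g\|+1\le B\le\mathrm{poly}(d)$. Then a randomized polynomial-time reduction to any one of the three tasks distinguishes, with probability $3/4$, the cases*
$$\text{(no)}\quad\int_{\{g>1\}}e^g\,dp_0\le\eta/2,\qquad\qquad\text{(yes)}\quad A(g)\ge10 .$$

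*Proof.* In the Gaussian RKHS of bandwidth $\sigma$, the functions $(x/\sigma)^\alpha e^{-|x|^2/2\sigma^2}/\sqrt{\alpha!}$ are orthonormal (Steinwart et al., 2006). The Fourier formula for the norm shows that $\|\cdot\|$ is at most $\sigma^{d/2}\le2$ times the norm of that space. Hence $\|g\|\le C|P|$. Also $|g|\le Cd^3|x_d|^D$, so
$$\mathbb E_{p_0}g^2\le Cd^{6-D}\le\eta/2 .$$

We next write $g$ as a kernel integral. Differentiate the identity
$$\int k(x',x)\,p_0(x')\,dx'=\sigma^{-d}e^{-|x|^2/2\sigma^2}.$$
This gives an explicit polynomial $\phi$ of degree at most $D+6$ with $g=\mathbb E_{x'\sim p_0}[\phi(x')k(x',\cdot)]$. The polynomial part of $g$ has coefficients of total absolute value at most $Cd^5$. Each derivative of order $j$ satisfies $\|\partial^\alpha p_0/p_0\|_{L^2(p_0)}\le Cd^{j/2}$. Therefore $\|\phi\|_2\le Cd^{8+D/2}$, that is, $\|\eta\phi\|_2\le C/d$. The factor involving $y'$ makes $\int g\,dx=0$, so $\mathbb E_{p_0}\phi=0$.

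Let $\Psi(f)=A(f)-\mathbb E_{p_0}f$. This function is nonnegative, convex and 2-Lipschitz in $\|\cdot\|$, and $\Psi(0)=0$. Since $e^y-1-y\le y^2$ for $y\le1$, in case (no) we have
$$\Psi(g)\le\mathbb E_{p_0}[e^g-1-g]\le\eta,$$
and so $A(g)=o(1)$. In case (yes), $\Psi(g)\ge9$.

*Normalize and Sample.* Averaging polynomially many independent terms $\phi(x')k(x',\cdot)$ gives, with probability $0.98$, an expansion $f$ with $\|f-g\|\le0.01$ and polynomial $M$. An estimate of $A(f)$ separates the two cases. So does one sample, because $p_g(g>1)\le\eta$ in case (no) and $p_g(g\le1)\le e^{-9}$ in case (yes).

*Fit.* Clip $\eta\phi$ to $[-1,1]$. By hypercontractivity this changes it by $d^{-\omega(1)}$ in $L^1(p_0)$. Use rejection to draw $\lceil(40B/\eta)^2\rceil$ data points from the density proportional to $(1+\mathrm{clip}(\eta\phi))p_0$. With probability $0.99$,
$$\widehat{\mathbb E}_{\mathcal D}\,k(x,\cdot)=\mathbb E_{p_0}k(x,\cdot)+\eta g+e_0,\qquad\|e_0\|\le\eta/(2B).$$
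Consequently,
$$L(f)=\tfrac\eta2\|g\|^2-\tfrac\eta2\|f-g\|^2-\Psi(f)+\langle f,e_0\rangle .$$
The unconstrained maximizer solves $\eta f+\nabla\Psi(f)=\eta g+e_0$. Since $\langle f,\nabla\Psi(f)\rangle\ge0$, its norm is at most $\|g\|+1\le B$.

Run Fit with $\epsilon=\eta/100$. With probability $0.99$, its output $\hat f$ is within $\eta$ of optimal.

- In case (no), $L(\hat f)\ge L(g)-\eta$ gives $\|\hat f-g\|^2\le6$.
- In case (yes), $L(\hat f)\ge L(0)-\eta$ gives $\Psi(\hat f)\le\frac\eta2\|g\|^2+2\eta\le1$. Hence $\|\hat f-g\|\ge4$.

The quantity $\|\hat f-g\|^2$ is computable from the Gram matrix of $\hat f$, the values of $g$ at its centers, and $\|g\|^2=\mathbb E_{p_0}[\phi g]$. The last term is an explicit Gaussian integral. ∎

For a fixed $P$, repetition raises the success probability to $1-o(1)$.

### A.5 Proof of Theorem 3

**Part (i).** Fix $c<\delta<1$. Choose $\zeta\in(0,1/4)$ small enough that the hypothesis applies and $c(1+\zeta)\le\delta$. Given $n$, take the least $d$ with $\kappa\ge n^{1+\zeta}$. Then $n^{1+\zeta}\le d\le\mathrm{poly}(n)$ and $\kappa^c=O(n^\delta)$.

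Choose a constant $\iota>0$ with $d^\iota\le n^{\zeta/12}$, and an even $D\ge\max\{32,2/\iota\}$. Let
$$g=g_0+g_1,\qquad g_0=Kd\,|y|^2h,\qquad g_1=\sqrt n\,\langle\mathcal T,y^{\otimes3}\rangle\,h .$$
The term $g_0$ is tuned to pay almost exactly for the cost of reaching the region $\mathcal F=\{|x_d|\ge d^{-\iota}\}$. To choose $K$, put
$$\Xi(K)=\int_{\mathcal F}e^{g_0}\,dp_0 .$$
We have $\Xi(0)\le2e^{-d^{1-2\iota}/2}$, and $d^{1-2\iota}\ge n^{1+5\zeta/6}$. The set $\{|y_1-1|\le\frac12,\ |x_d-1|\le\frac12,\ |x|\le4\}$ has $p_0$-mass at least $e^{-Cd}$, and $|y|^2h$ is bounded below on it by a positive constant. Hence $\Xi(K_0)\ge1$ for some constant $K_0$. By continuity there is $K\in[0,K_0]$ with
$$\big|\log\Xi(K)+n^{1+\zeta/2}\big|\le1 .$$
Such a $K$ can be found in polynomial time. Indeed, $g_0$ is $Cd$-Lipschitz in $K$ and in the three variables $(|y|,|y'|,x_d)$ on which it depends, and the region $|x|>C$ is negligible. A grid of mesh $d^{-2}$ therefore suffices.

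With probability $1-o(1)$, we have $|\mathcal T|\le Cn^{3/2}$ and $\max_{|\omega|=1}|\langle\mathcal G,\omega^{\otimes3}\rangle|\le C\sqrt n$. The second bound follows from a union bound over a net. Then $|P|\le C(d\sqrt n+n^2)$, which is $o(B)$ because $n=o(\kappa)$. So Lemma 7 applies.

In the null case, $|g_1|\le Cn$ everywhere. Outside $\mathcal F$ we have $|g|\le Cd^{1-D\iota}\le1$. Hence
$$\int_{\{g>1\}}e^g\,dp_0\le e^{Cn}\,\Xi(K)\le\eta/2,$$
which is case (no).

In the planted case, let $E=\mathcal F\cap\{g_0\ge d^{1-2\iota}/4\}$. Then
$$\int_Ee^{g_0}dp_0\ge\Xi(K)-2e^{-d^{1-2\iota}/4}\ge\Xi(K)/2 .$$
On $E$ we have $0<h\le C$ and $|y|^2h\ge d^{-2\iota}/(4K_0)$. It follows that $|y|^3h\ge d^{-3\iota}/C\ge n^{-\zeta/4}/C$.

The measure $e^{g_0}p_0$ restricted to $E$ is invariant under rotations of $y$. So a fraction at least $e^{-Cn}$ of it lies in the cone $\langle y,v\rangle\ge|y|/2$. On that part of $E$,
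$$g_1\ge\sqrt n\,|y|^3h\,\big(n^{1/2+\zeta}/8-C\sqrt n\big)\ge n^{1+3\zeta/4}/C .$$
Therefore $A(g)\ge n^{1+3\zeta/4}/C-n^{1+\zeta/2}-Cn\ge10$, which is case (yes).

An algorithm for any of the three tasks running in time $\exp(O(\kappa^c))$ would thus solve tensor PCA in time $\exp(O(n^\delta))$.

**Part (ii).** We use the following consequence of randomized ETH. It combines the sparsification lemma (Impagliazzo et al., 2001), quasi-linear PCPs (Dinur, 2007), and the reductions of Papadimitriou and Yannakakis (1991) to bounded-degree Max-Cut.

There are constants $\Delta,\epsilon_0>0$ such that, for every $\delta<1$, the following problem cannot be solved in time $\exp(O(n^\delta))$. The input is an $n$-vertex graph of maximum degree $\Delta$ with adjacency matrix $-J$, and a number $\tau$ with $|\tau|\le\Delta n$. One must decide whether $\max_{s\in\{\pm1\}^n}s^\top Js$ is at least $\tau$ or at most $\tau-\epsilon_0n$.

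Take $d=2n+2$, $D=32$ and $K=\Delta+2\Delta^2/\epsilon_0$. With $z=\sqrt n\,y$, put
$$P(y)=\frac{2\log^2n}{\epsilon_0}\Big(z^\top Jz-K\sum_i(z_i^2-1)^2-\tau+\frac{\epsilon_0n}2\Big).$$
Then $|P|\le Cn^{5/2}\log^2n$, so we may take $B=n^{5/2}\log^3n$. If $s$ is the sign vector of $z$, then $\sum_i(z_i^2-1)^2\ge|z-s|^2$ and
$$z^\top Jz\le s^\top Js+2\Delta\sqrt n\,|z-s|+\Delta|z-s|^2\le s^\top Js+\frac{\epsilon_0n}2+K|z-s|^2 .$$

If the maximum is at most $\tau-\epsilon_0n$, then $P\le0$ everywhere. So $g$ can be positive only where $|y'|^2>\sigma^2n'$, and there $g\le Cd^3e^{-n'/2}\le1$. This is case (no).

If the maximum is at least $\tau$ and is attained at $s$, then $g(s/\sqrt n,0,1)\ge e^{-1}n\log^2n$. The function $g$ is $\|g\|$-Lipschitz, and the ball of radius $d^{-3}$ around this point has $p_0$-mass at least $e^{-Cn\log n}$. Hence $A(g)\ge10$, which is case (yes).

For $c<2/5$ we have $B^c\le n^\delta$ for some $\delta<1$, and Lemma 7 completes the proof. ∎
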